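# Limits of Quantile Entropy Estimators for Weighted Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hino and Murata estimate entropy from weighted data through quantiles of the distances between data points, and they leave open how the quantile level should be averaged. This paper determines how accurate such estimators can be made. The data are $n$ independent pairs of a location on the $d$-dimensional torus and a weight with bounded $p$-th moment, $p>1$. The weighted density has Hellinger smoothness $s\le 2$, with $s<d$, and no smoothness is assumed for the weights. Put $\gamma(p)=s/(d+sp/(p-1))$. We show that the minimax error over all estimators is of order $(n\log n)^{-\gamma(p)}$. With the original quantile point, no deterministic nonnegative averaging of the level has worst-case error of smaller order than $n^{-\gamma(2)}$. If the quantile point is moved outward by one neighbor, the best such averaging has worst-case error $n^{-\gamma(\min\{p,3\})}$, up to logarithmic factors. It therefore attains the minimax exponent if and only if $p\le3$.

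*Keywords:* entropy estimation, weighted data, quantile, minimax lower bound

## 1. Introduction

The Shannon differential entropy of a probability density $f$ is

$$H(f)=-\int f(x)\log f(x)\,\mathrm dx .$$

Often $f$ is not sampled directly. One observes independent copies $(X_i,W_i)$, $i=1,\dots,n$, of a location and a nonnegative weight such that

$$E[W\,1\{X\in A\}]=\int_A f(x)\,\mathrm dx\quad\text{for all measurable }A. \tag{1}$$

With $w_i=W_i/\sum_jW_j$, this is a weighted dataset in the sense of Hino & Murata (2013). Importance sampling is the case in which $W$ is a function of $X$.

Hino and Murata replace the $k$-th nearest neighbor distance by the distance at which the accumulated weight reaches a level $\alpha$. They observe that averaging over $\alpha$ with a well-chosen weight function can reduce the bias, and they leave the choice of that function open. This suggests two problems.

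**Problem 1 (Cost of weighting).** *How accurately can any estimator recover $H(f)$ when the weights are known only to have a bounded $p$-th moment?*

**Problem 2 (Optimal weight function).** *How close to this limit can the quantile estimator be brought by optimizing the weight function on $\alpha$?*

For densities on the torus with Hellinger smoothness $s\le2$, $s<d$, the answers are expressed by

$$\gamma(p)=\frac{s}{qs+d},\qquad q=\frac{p}{p-1}. \tag{2}$$

This exponent increases with $p$, from $0$ to $s/(s+d)$.

| Estimators | Smallest worst-case error |
|---|---|
| All estimators | of order $(n\log n)^{-\gamma(p)}$ |
| Shifted quantile point, any weight function | $n^{-\gamma(\min\{p,3\})}$, up to logarithms |
| Shifted quantile point, one level | at least of order $n^{-\gamma(2)}$ |
| Original quantile point, any weight function | at least of order $n^{-\gamma(2)}$ |

Weight functions are nonnegative and may depend on $n$, but not on the data. Thus a small modification lets the method use a third moment of the weights. No weight function gains a better exponent from further moments, or even from exponential tails.

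Section 2 reviews earlier work. Section 3 specifies the model and answers problem 1, and section 4 answers problem 2. Section 5 concludes, and the appendices contain the proofs.

## 2. Related Works on Rates of Entropy Estimation

For unweighted data, Han et al. (2020) obtained the minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$. Jiao et al. (2018) showed that the fixed-$k$ nearest neighbor estimator is optimal up to logarithms over Hölder balls. Berrett et al. (2019) obtained efficient estimators, under other assumptions, by combining several values of $k$. Uniform averaging over $k$ was proposed by Faivishevsky & Goldberger (2009).

For weighted data, Ajgl & Šimandl (2011) and Mutti et al. (2021) studied an importance-weighted nearest neighbor estimator, asymptotically for a fixed pair of densities. Hino & Murata (2013) studied the quantile estimator at a fixed inspection point. We know of no published minimax rate under a moment condition on the weights, and of no published lower bound covering all weight functions.

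Several ingredients are borrowed. The lower bound of theorem 1 reduces to the discrete problem of Valiant & Valiant (2011) and Wu & Yang (2016). Its upper bound combines rejection sampling, weight truncation (Ionides, 2008), and an explicit variant of the approximation method of Wu & Yang (2016) and Jiao et al. (2015). The cancellation behind theorem 2 is related, for identically distributed weights, to harmonic renewal theory (Greenwood et al., 1982). The variance argument follows the usual one for nearest neighbors (Biau & Devroye, 2015).

## 3. Limit for Arbitrary Estimators

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with its Euclidean distance. Let $\mathcal P$ be the class of laws of $(X,W)$ that satisfy Eq. (1) for a probability density $f$, together with

$$E[W^p]\le K,\qquad \int\Big(\sqrt{f(x+y)}-\sqrt{f(x)}\Big)^2\mathrm dx\le L\|y\|^s\quad\text{for all }y. \tag{3}$$

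For $s=2$, the second condition bounds the Fisher information. The density may vanish or be unbounded, and the law of $W$ given $X=x$ may vary arbitrarily with $x$.

Throughout, we assume

$$1<p<\infty,\quad 0<s\le2,\quad s<d,\quad K\ge2^p\,\Gamma(p+1),\quad L\ge L_0(d), \tag{4}$$

where $L_0(d)$ is a sufficiently large constant. Positive constants $c,C$ depend only on these parameters and on smooth functions fixed once and for all. All statements are for sufficiently large $n$. The risk of an estimator is

$$\mathcal R(\hat H)=\sup_{P\in\mathcal P}E_P|\hat H-H(f)|.$$

**Theorem 1.** *Under (4),*

$$c\,(n\log n)^{-\gamma(p)}\le\inf_{\hat H}\mathcal R(\hat H)\le C\,(n\log n)^{-\gamma(p)}.$$

*The upper bound needs only the normalized weights. The lower bound holds even when $W$ is a known function of $X$ taking two values.*

Appendix A contains the proof.

A bounded second moment is commonly read as saying that the effective sample size is proportional to $n$. For entropy this is misleading, since at $p=2$ the exponent is $s/(2s+d)$ rather than $s/(s+d)$.

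## 4. Limit for Quantile Entropy Estimators

### 4.1. Averaged Quantile Estimators

Discard the data of weight zero. For each $i$, give the other points the weights $w_j/(1-w_i)$ and sort them by distance from $X_i$. Let $\iota$ be the largest number of nearest points whose total weight is at most $\alpha\in(0,1)$.

Hino and Murata use the distance to the $\iota$-th point, which we take to be zero if $\iota=0$. We call the $(\iota+1)$-th point the *shifted quantile point*. Let $V^-_\alpha(i)$ and $V_\alpha(i)$ be the volumes of the balls about $X_i$ that reach these two points. To keep logarithms finite, volumes below $n^{-2}$ are replaced by $n^{-2}$. If fewer than two weights are positive, the sums below are set to zero.

A *weight function* is a deterministic probability measure $\omega$ on $(0,1)$. For a deterministic offset $\kappa$, define

$$\hat H_{\omega,\kappa}=\kappa+\int\sum_iw_i\log V_\alpha(i)\,\omega(\mathrm d\alpha), \tag{5}$$

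and define $\hat H^-_{\omega,\kappa}$ in the same way from $V^-_\alpha$.

Apart from the volume floor and the torus geometry, Eq. (23) of Hino & Murata (2013) is $\hat H^-_{\omega,\kappa}$ with $\omega$ a point mass. Their mean quantile estimator, Eq. (24), is $\hat H_{\omega,1}$ with $\omega$ uniform.

### 4.2. Smooth Averaging Uses Three Moments

Fix a smooth distribution function $F$ with $F(1)=0$ and $F(2)=1$.

**Theorem 2.** *Assume (4). For $2/n\le a\le1/4$, let $\omega$ have distribution function $F(\cdot/a)$, and let $\kappa=-\int\log\alpha\,\omega(\mathrm d\alpha)$. Then*

$$\mathcal R(\hat H_{\omega,\kappa})\le C\Big(a^{s/(s+d)}+(na)^{1-\min\{p,3\}}\Big)\log n .$$

Appendix B contains the proof, which rests on the following representation. Let $B_t(x)$ be the closed ball of volume $t$ about $x$, and let $\hat S_i(t)$ be the renormalized weight of the other points in $B_t(X_i)$. Then

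$$\log V_\alpha(i)=-\int_{n^{-2}}^1 1\{\hat S_i(t)>\alpha\}\,\frac{\mathrm dt}t. \tag{6}$$

Informally, the number three arises as follows. Take $f=1$ and $u=t/a$, and let $v$ be the ratio of the second to the first moment of the weights in a ball. Noise in $\hat S_i(t)$ produces a leading bias term proportional to $v\,uF''(u)/(na)$. The spatial mean of $v$ does not depend on the size of the ball, so this term integrates to zero against $\mathrm dt/t$. The next order contains $v^2u^2F^{(4)}(u)/(na)^2$. The spatial mean of $v^2$ does depend on the size of the ball when the weight law oscillates, and this term survives.

### 4.3. No Weight Function Uses More

**Theorem 3.** *Under (4), every weight function $\omega$ and offset $\kappa$, which may depend on $n$, satisfy*

$$\mathcal R(\hat H_{\omega,\kappa})\ge c\,n^{-\gamma(3)}=c\,n^{-2s/(3s+2d)}.$$

*This remains true if $\mathcal P$ is restricted to laws with $\Pr(W>y)\le e^{1-y/2}$ for all $y\ge0$.*

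Appendix C contains the proof. Taking $a^{s/(s+d)}=n^{-\gamma(\min\{p,3\})}$ in theorem 2 and using theorems 1 and 3 gives the answer to problem 2.

**Corollary 1.** *Under (4),*

$$c\,(n\log n)^{-\gamma(\min\{p,3\})}\le\inf_{\omega,\kappa}\mathcal R(\hat H_{\omega,\kappa})\le C\,n^{-\gamma(\min\{p,3\})}\log n .$$

*Hence the estimators (5) attain the minimax exponent if and only if $p\le3$.*

Both the shift and the averaging are needed to get beyond two moments.

**Theorem 4.** *Under (4), $\mathcal R(\hat H^-_{\omega,\kappa})\ge c\,n^{-\gamma(2)}$ for all $\omega,\kappa$. The same bound holds for $\hat H_{\omega,\kappa}$ when $\omega$ is a point mass.*

Appendix D contains the proof.

**Example 1.** Let $d=3$ and $s=2$. The original quantile estimator cannot improve on $n^{-2/7}$. For $p\ge3$, shifting and averaging give $n^{-1/3}\log n$. The minimax exponent continues to increase toward $2/5$ as $p\to\infty$.

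## 5. Conclusion

In the model (1), (3), (4), we obtained the minimax rate for entropy estimation and the best exponent available to averaged quantile estimators. The exponents agree up to three moments of the weights and differ from then on. A logarithmic gap remains in corollary 1. Signed or data-dependent weight functions are subject to theorem 1, but theorems 3 and 4 do not cover them.

## Appendix A. Proof of theorem 1

Write $\mathsf h(y,z)=(\sqrt y-\sqrt z)^2$. This function is jointly convex, so the integral in (3) is convex in $f$. We also use the inequality $E|\sum Y_i|^r\le2\sum E|Y_i|^r$ for independent centered variables and $1\le r\le2$ (von Bahr & Esseen, 1965).

### A.1. Lower bound

Fix a density with a smooth square root, supported in the unit ball. Let $\phi_{z,r}$ be its copy with center $z$ and radius $r$. Its integral in (3) is at most $C\min\{1,\|y\|/r\}^2\le C(\|y\|/r)^s$.

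Put $f_0=\phi_{0,1/20}$ and $z^*=(1/2,0,\dots,0)$. Choose $z_1,\dots,z_J$ within distance $1/20$ of $z^*$, at mutual distances at least $h=cJ^{-1/d}\le1/20$. For a probability vector $\pi$, let

$$f_{\epsilon,\pi}=(1-\epsilon)f_0+\epsilon\sum_{j=1}^J\pi_j\phi_{z_j,h/10}. \tag{A.1}$$

By convexity, this density has smoothness constant at most $C(1+\epsilon J^{s/d})$. Its entropy is a known constant plus $\epsilon H(\pi)$, where $H(\pi)=-\sum\pi_j\log\pi_j$.

We use the following result (Valiant & Valiant, 2011; Wu & Yang, 2016, Eq. (4)). There are $c_0,c_1>0$ such that, for large $J$, every estimator of $H(\pi)$ from at most $c_0J/\log J$ samples errs by at least $c_1$ with probability at least $0.1$ for some $\pi$.

Let $\epsilon=J^{-s/d}$ and $\delta=\epsilon^q$. Draw $X$ from $f_{\delta,\pi}$. Set $W=\epsilon/\delta$ on the small bumps and $W=(1-\epsilon)/(1-\delta)$ elsewhere. The weighted density is $f_{\epsilon,\pi}$, and $E[W^p]\le1+\epsilon^p\delta^{1-p}=2$.

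Take $J=\lceil C(n\log n)^{d/(qs+d)}\rceil$, with $C$ so large that $n\delta\le c_0J/(20\log J)$. By Markov's inequality, with probability at least $0.95$ the dataset can be simulated from $c_0J/\log J$ samples of $\pi$. Thus every estimator errs by at least $c_1\epsilon$ with probability at least $0.05$ for some $\pi$. Finally, $\epsilon\asymp(n\log n)^{-\gamma(p)}$.

### A.2. Upper bound

*Discretization.* Let $f^{(k)}$ be the average of $f$ on dyadic cubes of side $2^{-k}$. Since $f^{(k+1)}\le2^df^{(k)}$,

$$0\le H(f^{(k)})-H(f^{(k+1)})\le\int\frac{(f^{(k+1)}-f^{(k)})^2}{f^{(k)}}\le C\int\mathsf h(f^{(k+1)},f^{(k)}).$$

By convexity, the last integral is at most $\sum_A|A|^{-1}\iint_{A\times A}\mathsf h(f(x),f(y))\le C2^{-ks}$, where $A$ runs over the cubes of side $2^{-k}$. Jensen's inequality and Fatou's lemma give $H(f^{(k)})\to H(f)$. Hence

$$0\le H(f^{(k)})-H(f)\le C2^{-ks}. \tag{A.2}$$

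In particular, $-C\le H(f)\le0$.

**Lemma 1.** *For $D\ge1$ there is a function $G$ with $|G(k)|\le Ce^{4D}\log(k+2)$ such that, for $Z\sim\mathrm{Poisson}(\lambda)$,*

$$|E\,G(Z)-\log(\lambda+1/D)|\le\frac C{1+D\lambda},\qquad \operatorname{Var}G(Z)\le\frac{Ce^{8D}}{1+\lambda}.$$

*Proof.* Put $a_k=k!\,(-D)^k2^{2k+1}/(2k+2)!$. Then $a_0=1$, $|a_k|\le(4D)^k/k!\le e^{4D}$, and

$$E\,a_Z=e^{-\lambda}\frac{\sin^2\sqrt{D\lambda}}{D\lambda}.$$

Let $G(k)=G(0)+\sum_{j=1}^k(1-a_j)/j$. The derivative of $E\,G(Z)$ is $E[G(Z+1)-G(Z)]=(1-E\,a_Z)/\lambda$. Therefore

$$\Big|\frac{\mathrm d}{\mathrm d\lambda}\big[E\,G(Z)-\log(\lambda+1/D)\big]\Big|=\frac1\lambda\Big|\frac1{1+D\lambda}-E\,a_Z\Big|\le\frac{CD}{(1+D\lambda)^2}.$$

Choose $G(0)$ so that the bracket vanishes at infinity. This gives the bias bound and $G(0)=-\log D+O(1)$. The variance bound follows from the Poisson Poincaré inequality $\operatorname{Var}G(Z)\le\lambda E[(G(Z+1)-G(Z))^2]$. ∎

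*Estimator.* Put $\epsilon=(n\log n)^{-\gamma(p)}$ and $T=\epsilon^{1-q}$, so that $T^{1-p}=\epsilon$. Put $m=n/(4T)$ and $D=c_2\log n$, with $c_2$ small. Use $J\asymp\epsilon^{-d/s}$ dyadic cubes $A_j$. Then $\tau=1/(mD)$ satisfies $J\tau\le C\epsilon$.

Take a $\mathrm{Poisson}(n/4)$ number of observations from the first half of the sample. If there are too few, output zero, which changes the risk by $O(e^{-cn})$. Retain each observation with probability $\min\{W,T\}/T$. The retained counts $Z_j$ in the cubes are independent $\mathrm{Poisson}(m\mu_j)$ variables, where

$$\mu_j=E[\min\{W,T\}1\{X\in A_j\}].$$

Let $\ell(x)=G(Z_j)+\log(J/m)$ on $A_j$. The estimator $\hat H$ is the average of $-W_i\ell(X_i)$ over the second half of the sample.

*Bias.* Let $Q_j=\int_{A_j}f$ and $\nu_j=Q_j-\mu_j\ge0$, so that $\sum\nu_j\le K\epsilon$. Lemma 1 and (A.2) give

$$E\hat H-H(f)=\sum_jQ_j\log\frac{Q_j}{\mu_j+\tau}+O\Big(\epsilon+\sum_j\frac{Q_j\tau}{\mu_j+\tau}\Big).$$

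The second sum is at most $J\tau+\sum\nu_j\le C\epsilon$. The first is at least $\sum(Q_j-\mu_j-\tau)\ge-J\tau$. By the log-sum inequality, it is at most $E[W\log_+(W/T)]\le C\epsilon$.

*Fluctuation.* Given the counts, the second half contributes a mean absolute deviation of at most $C\|\ell\|_\infty n^{-1/\max\{2,q\}}$, and $E\|\ell\|_\infty\le Ce^{4D}\log n$.

Hölder's inequality gives $\nu_j\le K^{1/p}(\mu_j/T)^{1/q}$, so $\nu_j/(1+m\mu_j)\le Cn^{-1/q}$. The variance due to the counts is therefore at most

$$Ce^{8D}\sum_j\frac{\mu_j^2+\nu_j^2}{1+m\mu_j}\le Ce^{8D}\big(m^{-1}+\epsilon n^{-1/q}\big).$$

Here $m^{-1}=4\epsilon^{1+d/s}\log n$. Since $d>s$ and $\gamma(p)<1/\max\{2,q\}$, both fluctuations are $o(\epsilon)$ when $c_2$ is small.

*Normalized weights.* Reserve a third of the sample, let $z$ be its mean weight, and apply the construction to the other data with weights $W_i/z$. These ratios are determined by the $w_i$. Project the result onto the known bounded range of $H$, and output zero if $z=0$.

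For $z\in[1/2,2]$, the unprojected result is $z^{-1}(\hat H_z+\bar W_2\log z)$. Here $\hat H_z$ is the estimator above with $T$ replaced by $zT$, and $\bar W_2$ is the mean weight in its second half. The additional risk, including the event $z\notin[1/2,2]$, is $O(E|z-1|)=o(\epsilon)$. ∎

## Appendix B. Proof of theorem 2

We may assume $p\le3$. Put $N=n-1$, $M=Na$ and $\epsilon=a^{s/(s+d)}+M^{1-p}$. The quantities $\sqrt a$, $n^{-s/d}$ and $\min\{t^{s/d},a/t\}$ are all at most $\epsilon$.

Let $Q$ be the measure with density $f$. For fixed $t$, put $u(x)=tf(x)/a$. A bar, or $\operatorname{av}$, denotes averaging over $B_t(x)$. By (3) and convexity,

$$\frac at\int\mathsf h(u,\bar u)\le\frac at\int\operatorname*{av}_{y\in B_t(x)}\mathsf h(u(x),u(y))\,\mathrm dx\le Ct^{s/d}. \tag{B.1}$$

Partition the torus into $O(1/t)$ congruent cubes whose diameter is less than the radius of $B_t$. Each ball meets $O(1)$ cubes, and $\bar u\ge Q(A)/a$ on a cube $A$. Consequently,

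$$Q(u\le2)+Q(\bar u\le2)\le\frac{Ca}t,\qquad\int_{B_t(y)}\frac f{1+\bar u}\le Ca. \tag{B.2}$$

### B.1. Reduction to expectations

By Eq. (6), $\hat H_{\omega,\kappa}=\kappa-\int_{n^{-2}}^1\hat Y_t\,\mathrm dt/t$, where $\hat Y_t=\sum_iw_iF(\hat S_i(t)/a)$. Define

$$S_i=\frac1M\sum_{j\ne i}W_j1\{X_j\in B_t(X_i)\},\qquad Y_t=\frac1n\sum_iW_iF(S_i).$$

Let $\bar W$ be the mean weight, and $\bar W_{-i}$ the mean with datum $i$ omitted. Since $|F(y/z)-F(y)|\le C|z-1|$,

$$|\hat Y_t-Y_t|\le|\bar W-1|+\frac Cn\sum_iW_i|\bar W_{-i}-1|.$$

Truncating the weights at $M$ shows that the right side has mean $O(\sqrt a+M^{1-p})=O(\epsilon)$.

Let $Y'_t$ be $Y_t$ with the outer weights replaced by $\min\{W_i,M\}$. Then $E|Y_t-Y'_t|\le C\epsilon$. Deleting datum $j$ changes another $F(S_i)$ by at most $C\min\{1,W_j/M\}$. It does so only if $X_i\in B_t(X_j)$ and $S_i<2$ after the deletion. In any one cube, such indices have total truncated weight at most $3M$.

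Thus the deletion changes $Y'_t$ by at most $C\min\{W_j,M\}/n$, and the Efron–Stein inequality gives $\operatorname{Var}Y'_t\le CM/n\le Ca$. We conclude that

$$E|\hat Y_t-EY_t|\le C\epsilon. \tag{B.3}$$

### B.2. Smoothing error

We have $\int_0^1F(tf/a)\,\mathrm dt/t=\int\log_+(f/\alpha)\,\omega(\mathrm d\alpha)$ and $\int f\log_+(\alpha/f)\le\alpha$. Also,

$$Q(u>1)\le C(t/a)^{s/d}\qquad(t\le a/4). \tag{B.4}$$

Indeed, on this set the average of $f$ over a ball of volume $4t/a$ is at most $f/4$, so (B.1) at that volume applies. These facts give

$$H(f)=\kappa-\int_{n^{-2}}^1\int fF(u)\,\mathrm dx\,\frac{\mathrm dt}t+O(\epsilon). \tag{B.5}$$

Put $\chi(y)=yF'(y)$. For $y,z\ge0$,

$$\big|y\{F(z)-F(y)\}-\chi(y)(z-y)\big|+\big|\{\chi(z)-\chi(y)\}(z-y)\big|\le C\,\mathsf h(y,z).$$

For $z/y\in[1/2,2]$ this is Taylor's formula. Otherwise the left side is at most $C(y+z)\le C\mathsf h(y,z)$.

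By the symmetry of balls,

$$\int\chi(u)(\bar u-u)=-\frac12\int\operatorname*{av}_{y\in B_t(x)}\{\chi(u(y))-\chi(u(x))\}\{u(y)-u(x)\}\,\mathrm dx.$$

So (B.1) bounds $|\int f\{F(\bar u)-F(u)\}|$ by $Ct^{s/d}$, while (B.2) bounds it by $Ca/t$. Hence

$$\int fF(\bar u)=\int fF(u)+O(\epsilon). \tag{B.6}$$

### B.3. Noise in the accumulated weight

**Lemma 2.** *Let $S$ be a sum of $N$ independent copies of $\xi\ge0$, and let $m_r=NE[\xi^r]$. For $1<p\le3$,*

$$\Big|EF(S)-F(m_1)-\tfrac12F''(m_1)\,m_2\Big|\le\frac{Cm_p}{1+m_1}+\frac CN,$$

*where the term containing $m_2$ is omitted if $p\le2$.*

*Proof.* For $p\le2$, we have $E|S-m_1|^p\le Cm_p$. If $m_1\le4$, use Taylor's formula with remainder $C|S-m_1|^p$. If $m_1>4$, the error is at most $\Pr(S\le m_1/2)\le Cm_p/m_1^p$.

For $p>2$, Hölder's inequality gives $m_2^{p-1}\le m_1^{p-2}m_p$. If $m_1>4$, the lower tail bound for sums of nonnegative variables gives

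$$\Pr(S\le m_1/2)\le e^{-m_1^2/(8m_2)}\le C(m_2/m_1^2)^{p-1}\le Cm_p/m_1^p.$$

If $m_1\le4$, replace the summands one at a time by Gaussians with the same mean and variance. As $F''$ is $(p-2)$-Hölder, this costs $O(m_p)$. The Gaussian sum has variance $\sigma^2=m_2-m_1^2/N$. Its second-order Taylor remainder has mean $O(\min\{\sigma^2,\sigma^4\})=O(m_2^{p-1})=O(m_p)$. ∎

Apply the lemma at each $x$ with $\xi=W1\{X\in B_t(x)\}/M$, so that $m_1=\bar u(x)$ and $EY_t=\int f\,EF(S)$. By Fubini's theorem and (B.2),

$$\int\frac{f\,m_p}{1+\bar u}\le NM^{-p}E[W^p]\,Ca\le C\epsilon.$$

For $p\le2$, the theorem now follows from (B.3), (B.5) and (B.6).

### B.4. Cancellation for $2<p\le3$

Define $v$ by $E[W^21\{X\in A\}]=\int_Afv$. Jensen's inequality gives $\int fv^{p-1}\le E[W^p]$.

The set $\{u>8,\ \bar u\le2\}$ has $Q$-measure $O(\epsilon)$ by (B.1) and (B.2). On this set use $|EF(S)-F(\bar u)|\le1$, and elsewhere use lemma 2. With $\varphi=uF''(\bar u)1\{u\le8\}$, Fubini's theorem yields

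$$EY_t=\int fF(\bar u)+\frac1{2M}\int fv\,\bar\varphi+O(\epsilon). \tag{B.7}$$

The function $\Delta=\bar\varphi-uF''(u)$ is bounded. We claim that $\int f\Delta^2\le C\epsilon$. First,

$$\int f|\Delta|\le\frac at\int\bar u|\varphi|+CQ(u\le2)\le\frac{Ca}t.$$

Second, for all $x,y$,

$$u(y)\{\varphi(x)-u(y)F''(u(y))\}^2\le C\{\mathsf h(u(x),u(y))+\mathsf h(\bar u(x),u(y))\}.$$

To see this, suppose that $u(x)$ and $\bar u(x)$ are both within a factor two of $u(y)$. Then the left side vanishes unless $u(y)\le4$, in which case $u(x)\le8$ and Lipschitz continuity applies. In the remaining case, the braces on the right are at least $c\,u(y)$, and the left side is $O(u(y))$.

Averaging and using (B.1) gives $\int f\Delta^2\le Ct^{s/d}$, which proves the claim.

Since $p\le3$, we have $(p-1)/(p-2)\ge2$. Young's inequality therefore gives

$$\int f\frac vM|\Delta|\le\int f\Big(\frac vM\Big)^{p-1}+C\int f\Delta^2\le C\epsilon.$$

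We may thus replace $\bar\varphi$ by $uF''(u)$ in (B.7). The resulting term is an exact derivative:

$$\int_{n^{-2}}^1uF''(u)\frac{\mathrm dt}t=F'(f/a)-F'(n^{-2}f/a).$$

The right side is bounded. It vanishes outside a set of $Q$-measure at most $2a+Cn^{-s/d}$, by (B.4). Using $v/M\le1+(v/M)^{p-1}$, its contribution is $O(\epsilon)$. Integrating the other errors over $t$ completes the proof. ∎

## Appendix C. Proof of theorem 3

Write $\mathcal R=\mathcal R(\hat H_{\omega,\kappa})$, $\mathcal R'=\mathcal R+1/n$, and

$$\beta_P(\alpha)=E_P\sum_iw_i\log V_\alpha(i)-H(f).$$

The bias under $P$ is $\kappa+\int\beta_P\,\mathrm d\omega$, so

$$\Big|\int(\beta_P-\beta_{P'})\,\mathrm d\omega\Big|\le2\mathcal R. \tag{C.1}$$

This also holds when each of the two functions is averaged over a family of laws. All laws in this appendix satisfy the tail condition of the theorem.

### C.1. Large levels

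We show that

$$\omega([m,1))\le Cm^{-s/(s+d)}\,\mathcal R'\qquad(0<m<1). \tag{C.2}$$

Let $P$ have $W=1$ and the density (A.1), with $\pi$ uniform and either $\epsilon=1$ or $\epsilon\le1/4$. Obtain $P'$ by contracting each small bump by a factor two about its center. The entropy decreases by $\epsilon d\log2$.

Couple the samples by this contraction. Distances within a small bump are halved, and all other distances retain at least $7/8$ of their length. Multiplying a radius by $\theta\le1$ multiplies the volume by at least $\theta^d$. Hence the following hold.

- Every $\log V_\alpha(i)$ decreases by at most $d\log2$.
- For a point in a small bump, the decrease is at most $d\log(8/7)$ if the other points of that bump have weight at most $\alpha$. For $\alpha\ge2\epsilon/J$, this has probability at least $1/2$.
- For a point drawn from $f_0$ and $\alpha\le1/2$, there is no change, except with probability $O(1/n)$.

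It follows that

$$\beta_{P'}(\alpha)-\beta_P(\alpha)\ge c\epsilon\,1\{\alpha\ge2\epsilon/J\}-C(1-\epsilon)\big(1\{\alpha>1/2\}+1/n\big).$$

With $\epsilon=1$ and $J=4$, (C.1) gives $\omega([1/2,1))\le C\mathcal R$. Taking next $J=\lceil m^{-d/(s+d)}\rceil$ and $\epsilon=J^{-s/d}/4$ gives (C.2).

### C.2. Small levels

We show that, for every fixed $M_0\ge1$,

$$\omega((0,M_0/n])\le C(M_0)\,\mathcal R'. \tag{C.3}$$

Let $X$ be uniform and independent of $W$. Under $P$, let $W$ be standard exponential. Under $P'$, let it be zero or twice a standard exponential, with equal probabilities.

Condition on there being $N+1\ge2$ positive weights. For any one of these points, the renormalized weights of the others are uniform on the simplex and independent of its own weight. Thus $\iota\sim\mathrm{Binomial}(N-1,\alpha)$. The volume is the $(\iota+1)$-th of $N$ uniform order statistics, whose logarithm has conditional mean

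$$-\sum_{j=\iota+1}^N\frac1j=-\int_0^1\frac{(1-x)^\iota-(1-x)^N}x\,\mathrm dx.$$

The volume floor changes the mean by at most $1/n$. Averaging over $\iota$ gives

$$\log\alpha+\int_\alpha^1(1-x)^{N-1}\frac{\mathrm dx}x-\frac1N+O(1/n).$$

Under $P$ we have $N=n-1$. Under $P'$ we have $n/3\le N\le2n/3$, except with exponentially small probability. The difference of the two integrands is nonnegative, and its integral over $[M_0/n,2M_0/n]$ is at least $c(M_0)$. Hence $\beta_{P'}-\beta_P\ge c(M_0)1\{\alpha\le M_0/n\}-C/n$, which proves (C.3).

### C.3. Oscillating weight laws

Put $\epsilon=n^{-\gamma(3)}$ and $\ell=\epsilon^{-1/2}$, so that $(\ell/n)^{s/(s+d)}=\epsilon$. Put $N=n-1$ and $M=N\alpha$.

*Construction.* Fix a density $f_1$ with a smooth square root, supported within distance $1/20$ of $z^*$. Let it equal a constant $f_*>0$ within distance $3r_0$ of $z^*$. Let $U$ be the ball of radius $r_0$ about $z^*$, and let $t_0=|U|$.

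Draw $X$ from $(f_0+f_1)/2$. Let $\eta(x)=\cos(kx_1+\theta)1\{x\in U\}$. Given $X=x$, let $Z$ take the values $0,1,2$ with probabilities

$$\frac{1+\eta(x)}4,\qquad\frac{1-\eta(x)}2,\qquad\frac{1+\eta(x)}4.$$

For $\lambda\in[1/2,1]$, set $W=\lambda Z$ on the support of $f_1$ and $W=2-\lambda$ on that of $f_0$. Then $W\le2$, and the weighted density $(1-\lambda/2)f_0+(\lambda/2)f_1$ does not depend on $k$ or $\theta$.

Let $\beta_k$ be the average of $\beta_P$ over a uniform phase $\theta$ and over $\lambda$ with a fixed smooth density supported in $[1/2,1]$. Let $\zeta$ have density $\frac12\zeta^{-3/2}$ on $[1,\infty)$. With $c_d$ the volume of the unit ball, define

$$D(\alpha)=E_\zeta\,\beta_{k_0\zeta}(\alpha)-\beta_0(\alpha),\qquad k_0^d=\frac{Nf_*c_d}{2\ell}.$$

Then $k_0\to\infty$, and $\int D\,\mathrm d\omega\le2\mathcal R$ by (C.1).

*Removing the normalization.* Let $\delta=\sqrt{(\log n)/n}$. By Hoeffding's inequality, outside an event of probability $n^{-2}$, the total weight and all leave-one-out totals are $N(1+O(\delta))$, simultaneously in $\lambda$.

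Choose $\alpha_0>0$ so that every ball of radius $r_0$ centered in either support has $f$-mass at least $2\alpha_0$, for every $\lambda$. For $\alpha>\alpha_0$, Markov's inequality gives $E\sum_iw_i1\{\hat S_i(t)>\alpha\}\le Ct+n^{-2}$. By Eq. (6), $|D(\alpha)|\le C$ in this range.

Now let $\alpha\le\alpha_0$. For $t>t_0$, the indicator in Eq. (6) equals one except with probability $O(n^{-2})$. For $t\le t_0$, the weight in a ball is $\lambda$, or $2-\lambda$, times a quantity that does not depend on $\lambda$. Replacing the total weight by $N$ therefore changes the indicator only for $\lambda$ in a set of probability $O(\delta)$. After this replacement, the contribution of the points from $f_0$ cancels in $D$.

Put $\Phi(y)=E_\lambda[\lambda1\{\lambda y>1\}]$. This function is smooth and nondecreasing, vanishes for $y\le1$, and is a positive constant for $y\ge2$. Since $\delta\log n=o(\epsilon)$, we obtain, uniformly in $\alpha\le\alpha_0$,

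$$D(\alpha)=\frac12\int_{n^{-2}}^{t_0}\!\int f_1(x)\Big\{E_0\Phi\Big(\frac{Z_{x,t}}M\Big)-E_\zeta E_{k_0\zeta}\Phi\Big(\frac{Z_{x,t}}M\Big)\Big\}\mathrm dx\,\frac{\mathrm dt}t+o(\epsilon). \tag{C.4}$$

Here $Z_{x,t}=\sum_{j=1}^NZ_j1\{X_j\in B_t(x)\}$, and $E_k$ includes the average over $\theta$.

*Expansion in one ball.* Only balls meeting $U$ contribute to (C.4), and $f_1=f_*$ on each of them. Such a ball has sampling probability $\mu=f_*t/2$. Put $u=N\mu/M$.

Given $\theta$, the mean of $\Phi(Z_{x,t}/M)$ is a polynomial $\Psi(\bar\eta)$ in the average $\bar\eta$ of $\eta$ over the ball. The law of one summand is affine in $\bar\eta$, with derivative $\frac\mu4(1,-2,1)$ on $\{0,1,2\}$. Differentiating twice produces a fourth difference, so

$$\Psi''(\bar\eta)=\frac{N(N-1)\mu^2}{16M^4}\,E\,\Phi^{(4)}\Big(\frac{Z'+\xi}M\Big).$$

Here $Z'$ is the sum of $N-2$ summands, and $\xi$ is a sum of four independent uniform variables on $[0,1]$.

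Let $M\ge1$. For $u\le8$, we have $E|(Z'+\xi)/M-u|\le CM^{-1/2}$. For $u>8$, we have $\Pr(Z'\le2M)\le e^{-cMu}$. Thus, uniformly in $|\bar\eta|\le1$,

$$\Psi''(\bar\eta)=\frac{u^2}{16M^2}\Big\{\Phi^{(4)}(u)+O(M^{-1/2}e^{-cu})\Big\}.$$

As a function of $\theta$, the average $\bar\eta$ is a sinusoid with some amplitude $\varrho\le1$. Put $\Theta(\varrho)=E_\theta\Psi(\varrho\cos\theta)$. Since $\Theta'(\varrho)=E_\theta[\cos\theta\,\{\Psi'(\varrho\cos\theta)-\Psi'(0)\}]$,

$$\Theta(\varrho)-\Theta(\varrho')=(\varrho^2-\varrho'^2)\frac{u^2}{64M^2}\Big\{\Phi^{(4)}(u)+O(M^{-1/2}e^{-cu})\Big\}. \tag{C.5}$$

In particular,

$$|D(\alpha)|\le CM^{-2}+o(\epsilon)\qquad(M\ge1,\ \alpha\le\alpha_0). \tag{C.6}$$

For $M<1$, the fourth difference is bounded and vanishes when $Z'\ge2$. Then $|\Psi''|\le C(N\mu)^2e^{-cN\mu}$, and so $|D(\alpha)|\le C$.

*The surviving term.* Let $r$ be the radius of $B_t$, and let $j(y)$ be the average of $\cos(yx_1)$ over the unit ball. If $B_t(x)\subset U$, then $\varrho^2=j(kr)^2$. The centers of the balls that cross the boundary of $U$ occupy volume $O(r)$.

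Since $0\le1-j(y)^2\le\min\{1,y^2\}$,

$$E_\zeta[1-j(\zeta y)^2]=\frac{y^{1/2}}2\int_y^\infty\frac{1-j(z)^2}{z^{3/2}}\,\mathrm dz=Ay^{1/2}+O(y^2),$$

where $A>0$. The left side is also at most $Ay^{1/2}$. With $\tau=1/(2d)$, we have

$$(k_0r)^{1/2}=(uM/\ell)^\tau,\qquad r\le k_0^{-1/2}(k_0r)^{1/2}.$$

Insert these estimates and (C.5) into (C.4). For $1\le M\le\ell$, the range of $u$ contains $[1,2]$. Three integrations by parts give

$$\int_0^\infty u^{1+\tau}\Phi^{(4)}(u)\,\mathrm du=\tau(1-\tau^2)\int_1^2u^{\tau-2}\Phi'(u)\,\mathrm du>0.$$

Therefore, for some $c_*>0$ and uniformly in $1\le M\le\ell$,

$$D(\alpha)=\frac{c_*}{M^2}\Big(\frac M\ell\Big)^\tau\Big\{1+O\big(M^{-1/2}+(M/\ell)^{3\tau}+k_0^{-1/2}\big)\Big\}+o(\epsilon). \tag{C.7}$$

### C.4. Combining the comparisons

For $M\le\ell$, we have $M^{-2}(M/\ell)^\tau\ge\ell^{-2}=\epsilon$. By (C.7), there are constants $M_0$ large and $\theta_0>0$ small such that $D(\alpha)\ge c\epsilon$ whenever $M_0\le M\le\theta_0\ell$.

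Together with (C.6) and the bounds $|D|\le C$ in the two outer ranges, this gives, for every $\alpha\in(0,1)$,

$$D(\alpha)\ge c\epsilon-C\epsilon\,1\{N\alpha>\theta_0\ell\}-C\,1\{N\alpha<M_0\}-C\,1\{\alpha>\alpha_0\}.$$

Integrate against $\omega$. By (C.2), (C.3) and $(\ell/n)^{s/(s+d)}=\epsilon$, each subtracted term contributes at most $C\mathcal R'$. Hence $2\mathcal R\ge c\epsilon-C(\mathcal R+1/n)$, and so $\mathcal R\ge c'\epsilon$. ∎

## Appendix D. Proof of theorem 4

Put $\ell=n^{\gamma(2)}\le n^{1/3}$, so that $(\ell/n)^{s/(s+d)}=1/\ell$. We use $\mathcal R$, $\mathcal R'$ and $\beta_P$ as in Appendix C, for the estimator under discussion.

*Original quantile point.* With unit weights, $V^-_\alpha=V_{\alpha-1/(n-1)}$ for $\alpha\ge1/(n-1)$, and $V^-_\alpha$ is constant for smaller $\alpha$. The proof of (C.2) therefore gives $\omega([\ell/n,1))\le C\ell\mathcal R'$.

Let $X$ be uniform and independent of $W$. Under $P_\zeta$, let $W$ equal $\zeta$, or $2-\zeta$ times a standard exponential, with equal probabilities. Call the latter points heavy.

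Fix a heavy point and condition on the number $N\in[n/3,2n/3]$ of other heavy points. Other values of $N$ have exponentially small probability. Let $R$ be the rank, among all $n-1$ other points, of its shifted quantile point at $\zeta=0$. Let $R_-$ be the rank of the preceding heavy point, or zero if there is none. The original quantile point has rank $R_-$ at $\zeta=0$. Almost surely, it has rank $R-1\ge R_-$ for all small $\zeta>0$.

The gaps between successive heavy ranks are exchangeable and independent of the exponential weights. Hence

$$\Pr(R-R_-=1)=\frac N{n-1},\qquad E[R]=\frac{n\{1+(N-1)\alpha\}}{N+1}\le C(1+n\alpha).$$

With probability bounded away from zero, we thus have both $R_-\le R-2$ and $R\le C'(1+n\alpha)$. These ranks are independent of the ordered distances. Raising the rank from $k-1$ to $k$ raises the mean log volume by at least $1/k-1/n$. Consequently,

$$\lim_{\zeta\downarrow0}\beta_{P_\zeta}(\alpha)-\beta_{P_0}(\alpha)\ge\frac c{1+n\alpha}-\frac Cn.$$

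By (C.1) and bounded convergence, $\omega((0,\ell/n))\le C\ell\mathcal R'$. Adding the two bounds on $\omega$ gives $\mathcal R\ge c/\ell$.

*One level.* Let $\omega$ be the point mass at $\alpha$. If $n\alpha\ge\ell$, use (C.2). If $n\alpha\le4$, use (C.3).

Otherwise, choose an integer $k$ with $[k,k+1]\subset[n\alpha/2,n\alpha]$. Put $\pi_1=(k+1/4)/(n\alpha)$ and $\pi_2=(k+3/4)/(n\alpha)$. Under $P_j$, let $X$ be uniform, and independently let $W=1/\pi_j$ with probability $\pi_j$ and $W=0$ otherwise.

Since $1/\alpha\ge n^{2/3}$, Hoeffding's inequality shows that $\iota=k$ under both laws, except with probability $O(e^{-cn^{1/3}})$. With $\psi$ the digamma function, it follows that

$$\beta_{P_j}(\alpha)=\psi(k+1)-\log(n\pi_j)+O(n^{-1/2}).$$

Since $\log(\pi_2/\pi_1)\ge c/\ell$, (C.1) completes the proof. ∎
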